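# A Blessing of Dimensionality for Model Form Identification in Functional Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MoFI procedure of Guo, Li and Du (2026) selects functional predictors and then labels each selected effect as simple or complex. Its theory assumes deterministic penalties, while its implementation uses cross-validation. In the reported simulations, simple effects are mislabelled less often when the second step reuses the first-step penalty than when it is tuned afresh. We ask whether the discarded predictors can cause this, and how many are needed. We consider Gaussian designs with a fixed number of true effects, eigenvalues of order $k^{-2r}$, and an irrepresentable condition for the second step. If the number $p$ of predictors is at least of order $\sqrt n$, the reused penalty labels every true effect correctly with probability tending to one. No smoothness is required beyond membership in the reproducing kernel Hilbert space. For coefficients with roughness exponent $a\in(0,1)$, this conclusion holds if and only if $p+n^{1/(4r)}\gg n^{a/2}$, so the exponent $1/2$ is optimal. In contrast, an oracle that cross-validates on the true predictors alone can fail with probability tending to one.

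## 1. Introduction

Regression of a scalar response on many curves is now a standard problem in functional data analysis. The usual model is
$$
Y_i=\sum_{j=1}^p\int_0^1X_{ij}(t)\beta_{0j}(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$
where few of the coefficient functions are nonzero and each belongs to a reproducing kernel Hilbert space (RKHS), as in Cai and Yuan (2012).

Selection in such models is well understood for prescribed penalties. Bach (2008) gave conditions for consistency of the group lasso with infinite-dimensional groups. Roche (2019) studied a functional lasso, with cross-validation among the tuning rules used in practice. Guo, Li and Hsing (2023) proved selection consistency of a functional elastic-net. Wu, Luo and Zhang (2026) obtained a consistent data-driven rule from an extended Bayesian information criterion.

Cross-validation itself has mainly been analysed for scalar predictors. Leng, Lin and Wahba (2006) and Meinshausen and Bühlmann (2006) showed that a lasso tuned for prediction need not select consistently. Chetverikov, Liao and Chernozhukov (2021) bounded the risk and the size of the cross-validated lasso.

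Building on the structure discovery of Zhang, Cheng and Liu (2011), Guo, Li and Du (2026) proposed the two-step procedure MoFI. Step-One removes null predictors. Step-Two decides whether each remaining coefficient lies in a given finite-dimensional space (a *simple* effect) or not (a *complex* effect).

**Example (two ways to tune Step-Two).** Those authors compare MoFI-optim, which cross-validates Step-Two separately, with MoFI-fix, which reuses the cross-validated penalty of Step-One. MoFI-fix looks like a shortcut, since its penalty was tuned on a problem in which most predictors are irrelevant. Nevertheless, it labels fewer simple effects as complex in all 24 settings of their Table 2. They attribute this to the smaller penalties chosen by MoFI-optim.

This suggests a question. Can irrelevant predictors, merely by being present during cross-validation, turn an inconsistent labelling rule into a consistent one? We show that they can, and we determine how many it takes. There are three **main results**.

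1. If $p$ is at least of order $\sqrt n$, MoFI-fix labels all true effects correctly with probability tending to one, however rough the coefficients are within the RKHS.
2. For coefficients with roughness exponent $a$, the condition $p+n^{1/(4r)}\gg n^{a/2}$ is necessary and sufficient.
3. For rough coefficients, cross-validating Step-Two on exactly the true predictors fails with probability tending to one. Knowing the support is therefore harmful to this tuning rule.

Two earlier ideas are close to ours. Bellec (2018) bounded from below the in-sample error of convex estimators with small penalties, and Lemma 4(b) is an out-of-sample functional version of his noise barrier. Wu, Boos and Stefanski (2007) added pseudovariables to estimate false selection rates. In our setting the procedure does not know which predictors are null.

Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains an example and all proofs.

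## 2. Methodology

Let $\beta_{0j}\in\mathbb H_j=\mathbb H_{0j}\oplus\mathbb H_{1j}$, where the simple space $\mathbb H_{0j}$ has finite dimension $M_0$. Write $\Pi_j$ for the orthogonal projection onto $\mathbb H_{1j}$. We identify $X_{ij}$ with the element of $\mathbb H_j$ that represents $\beta\mapsto\int X_{ij}\beta$. Model (1) then reads $Y_i=\langle X_i,\beta_0\rangle+\varepsilon_i$. All unmarked inner products and norms are those of the RKHSs. This is unitarily equivalent to the $\mathbb L_2$ representation of Guo, Li and Du (2026).

Put $T_{nj}=n^{-1}\sum_iX_{ij}\otimes X_{ij}$ and $\Psi_{nj}=(T_{nj}+\theta)^{1/2}$. For fixed $\alpha\in(0,1)$ and $\theta>0$, the functional elastic-net penalty is
$$
P_{nj}(u)=\alpha\|\Psi_{nj}u\|+\frac{1-\alpha}{2}\|u\|^2 .
$$

### 2.1 The Two Steps

Step-One minimizes
$$
\frac1{2n}\sum_{i=1}^n(Y_i-\langle X_i,\beta\rangle)^2+\lambda\sum_{j=1}^pP_{nj}(\beta_j) \tag{2}
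$$
and returns the set $\widehat{\mathcal S}$ of nonzero blocks. Step-Two on an index set $A$ minimizes
$$
\frac1{2n}\sum_{i=1}^n(Y_i-\langle X_i,\beta\rangle)^2+\lambda\sum_{j\in A}P_{nj}(\Pi_j\beta_j) \tag{3}
$$
over $\beta$ supported on $A$. The components $\Pi_j\widehat\beta_j$ are unique by strong convexity of the penalty. MoFI takes $A=\widehat{\mathcal S}$. It puts $j\in A$ in $\widehat{\mathcal S}_0$ if $\Pi_j\widehat\beta_j=0$, and in $\widehat{\mathcal S}_1$ otherwise.

### 2.2 Tuning Parameter Selection

Fix $V\ge2$ and let $n$ be a multiple of $V$, so that each training sample has size $n'=n(1-1/V)$. Let $I_n=[n^{-1/2}/\log n,\,1]$. The grid $\Lambda_n\subset I_n$ is deterministic, has at most $n$ points, and meets every interval $[x,2x]\subset I_n$. In particular, it extends below the noise level $n^{-1/2}$.

Step-Two needs $M_0|\widehat{\mathcal S}|\le n$ to determine the simple components. We use a slightly tighter cap. For a fixed $\epsilon_0\in(0,1/2)$, call $\lambda\in\Lambda_n$ *admissible* if each of the $V$ training fits of (2) selects at most $n^{1-\epsilon_0}$ predictors. The cap is vacuous when $p\le n^{1-\epsilon_0}$, a range that contains every transition found below.

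Let $\widehat\lambda$ minimize the $V$-fold cross-validated squared error of Step-One over admissible values, with $\widehat\lambda=1$ if there are none. **MoFI-fix** runs both steps on the full sample at $\widehat\lambda$.

## 3. Theory

### 3.1 Notation and Preliminaries

Let $\mathcal S=\{j:\beta_{0j}\ne0\}$ and $q=|\mathcal S|$. Let $\mathcal S_1=\{j:\Pi_j\beta_{0j}\neq0\}$ and $\mathcal S_0=\mathcal S\setminus\mathcal S_1$. We study the event
$$
\mathcal E=\{\mathcal S_0\subset\widehat{\mathcal S}_0,\ \mathcal S_1\subset\widehat{\mathcal S}_1\}
$$
that every true effect is retained and correctly labelled.

Let $T$ be the covariance operator of $X_i$, with diagonal blocks $T_j$, and put $Q=\mathrm{diag}(T_j)$. The eigenpairs of $T_j$ are $(\tau_{jk},e_{jk})$. Define $\Psi_j$ and $P_j$ by replacing $T_{nj}$ with $T_j$. On $\mathbb H_{1j}$, put $\Psi_j^{(1)}=(\Pi_jT_j\Pi_j+\theta)^{1/2}$, with empirical version $\Psi^{(1)}_{nj}$.

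We measure the roughness of the signal by the decreasing function
$$
b(\lambda)=\sum_{j\in\mathcal S}\sum_{k\ge1}\frac{\langle\beta_{0j},e_{jk}\rangle^2}{\tau_{jk}+\lambda},
\qquad\text{and write } b_n=b(n^{-1/2}).
$$
When the $T_j$ are injective, dominated convergence gives $\lambda b(\lambda)\to0$ as $\lambda\to0$. Hence
$$
b_n=o(\sqrt n)\quad\text{for every signal in the RKHS.} \tag{4}
$$
The signal has *roughness exponent* $a\in(0,1)$ if $b(\lambda)\asymp\lambda^{-a}$ as $\lambda\to0$.

### 3.2 Consistency of Form Identification

**Condition 1.** The pairs $(X_i,\varepsilon_i)$ are iid. The predictor $X_i$ is centered Gaussian and independent of $\varepsilon_i\sim N(0,\sigma^2)$, where $\sigma>0$. The sets $\mathcal S_0$ and $\mathcal S_1$ are nonempty. The spaces, coefficients and joint law of the predictors in $\mathcal S$ do not depend on $n$. Finally, $\log p\le n^{o(1)}$.

**Condition 2.** Each $T_j$ is injective, with $\tau_{jk}\asymp k^{-2r}$ for some $r>1/2$. The null predictors share a fixed RKHS, simple space and marginal covariance $T_\circ$. There are constants $c_0,C_0>0$ such that $c_0Q\preceq T\preceq C_0Q$.

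**Condition 3.** Write $X=(X_1,\dots,X_p)$ for a generic observation and $Z=((I-\Pi_k)X_k)_{k\in\mathcal S}$. For each $j\in\mathcal S_0$,
$$
\Pi_jX_j=B_j(\Pi_kX_k)_{k\in\mathcal S_1}+\Gamma_jZ+W_j,
$$
where $B_j,\Gamma_j$ are bounded and $W_j$ is independent of $(Z,(X_k)_{k\notin\mathcal S_0})$. With $g=(\Pi_k\nabla P_k(\Pi_k\beta_{0k}))_{k\in\mathcal S_1}$,
$$
\max_{j\in\mathcal S_0}\big\|(\Psi_j^{(1)})^{-1}B_jg\big\|<\alpha. \tag{5}
$$

**Remark 1.** **(i):** Inequality (5) is a signal-specific irrepresentable condition of the type used by Bach (2008). It plays the role of Condition 7 of Guo, Li and Du (2026). No irrepresentable condition is imposed on Step-One.

**(ii):** The independence of $W_j$ from the null predictors is an additional assumption. It holds if the null predictors are independent of the simple ones given the complex ones. Appendix A checks all three conditions for an autoregressive design.

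Put $N_n=n^{1/(4r)}$. This is the order of the number of eigenvalues of $T_j$ above $n^{-1/2}$.

**Theorem 1.** *Suppose that Conditions 1–3 hold and that*
$$
b_n=o(p+N_n). \tag{6}
$$
*Then $\sqrt n\,\widehat\lambda\to\infty$ in probability, and MoFI-fix satisfies*
$$
\Pr(\mathcal E)\to1,\qquad|\widehat{\mathcal S}\setminus\mathcal S|=O_p(b_n+N_n).
$$

Combining the theorem with (4) and $N_n=o(\sqrt n)$ gives the following.

**Corollary 1.** *Suppose that Conditions 1–3 hold and $\liminf p/\sqrt n>0$. Then MoFI-fix satisfies $\Pr(\mathcal E)\to1$, and its false positive rate $|\widehat{\mathcal S}\setminus\mathcal S|/(p-q)$ tends to zero in probability.*

**Remark 2.** **(i):** Under Corollary 1, all four selection and identification error rates tabulated by Guo, Li and Du (2026) tend to zero. We do not claim that $\widehat{\mathcal S}=\mathcal S$.

**(ii):** The mechanism can be described informally. Simple effects are reliably recognized only when $\lambda\gg n^{-1/2}$. Raising $\lambda$ above $n^{-1/2}$ costs a squared bias of order at most $b_n/n$. It saves a variance of order $N_n/n$ on the true predictors and of order $1/n$ on each null predictor. Condition (6) says that the savings dominate.

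### 3.3 Sharpness and the Cost of Knowing the Support

**Theorem 2.** *Suppose that Conditions 1–3 hold and that the signal has roughness exponent $a\in(0,1)$. For MoFI-fix:*

*(i) $\Pr(\mathcal E)\to1$ if and only if $n^{a/2}=o(p+N_n)$.*

*(ii) If $p+N_n=o(n^{a/2})$, then $\Pr(\mathcal E)\to0$.*

For $a>1/(2r)$, the limiting success probability thus passes from zero to one as $p$ crosses the order $n^{a/2}$. Appendix A gives signals with $a$ arbitrarily close to one, so the exponent $1/2$ in Corollary 1 cannot be lowered.

**Theorem 3.** *Suppose that Conditions 1–3 hold, that the signal has roughness exponent $a\in(1/(2r),1)$, and that $\Pi_j$ commutes with $T_j$ for $j\in\mathcal S$. Run Step-Two on $A=\mathcal S$, choosing its penalty by its own $V$-fold cross-validation over $\Lambda_n$. Then $\Pr(\mathcal E)\to0$. The same holds if the search is restricted to values not exceeding a data-dependent grid point.*

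**Remark 3.** **(i):** In the setting of Theorem 3, MoFI-optim has $\Pr(\widehat{\mathcal S}_0=\mathcal S_0,\widehat{\mathcal S}_1=\mathcal S_1)\to0$, whatever method is used for Step-One. Indeed, on $\{\widehat{\mathcal S}=\mathcal S\}$ it coincides with the procedure in the theorem.

**(ii):** The oracle can recover consistency by adding noise. It appends $\lceil\sqrt n\rceil$ independently simulated Gaussian curves with covariance $T_\circ$ and runs MoFI-fix. Corollary 1 then applies.

**(iii):** The conclusions $\Pr(\mathcal E)\to1$ and $\Pr(\mathcal E)\to0$ persist when $(\alpha,\theta)$ is also cross-validated over a fixed finite set of pairs satisfying (5). The selected $\lambda$ is then the cross-validated value for one of finitely many pairs.

## 4. Discussion

The predictors discarded by Step-One continue to influence Step-Two through the penalty. When they are numerous enough, they push the cross-validated penalty above the noise level. Tuning again after discarding them gives up this protection.

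Several extensions remain open. We keep $q$ fixed, assume Gaussian predictors, and do not tune $(\alpha,\theta)$ over a continuum. We also do not analyse penalties below $n^{-1/2}/\log n$ or fits exceeding the size cap. The simulations of Guo, Li and Du (2026) use finitely many exponentially decaying eigenvalues, which Condition 2 excludes. Our results therefore establish a mechanism consistent with their table, without covering that exact design.

## Appendix

### A. An Example for the Conditions and the Thresholds

Let all predictors share one RKHS and one simple space. Let the $(j,k)$ block of $T$ be $\rho^{|j-k|}T_\circ$, where $0\le\rho<1$ and $T_\circ$ is injective with eigenvalues of order $k^{-2r}$. Take $\mathcal S_0=\{1,\dots,q_0\}$ and $\mathcal S_1=\{q_0+1,\dots,q\}$, the arrangement used by Guo, Li and Du (2026).

**Check on Condition 2.** The eigenvalues of the autoregressive correlation matrix lie between $c_0=(1-\rho)/(1+\rho)$ and $C_0=1/c_0$.

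**Check on Condition 3.** For $j\le q_0$, the Markov property gives $X_j=\rho^{q_0+1-j}X_{q_0+1}+E_j$, where $(E_j)_{j\le q_0}$ is independent of $(X_k)_{k>q_0}$. The vector $((I-\Pi_k)E_k)_{k\le q_0}$ is a linear function of $Z$. Let $W_j$ be the residual from regressing $\Pi_jE_j$ on this vector. This yields the required decomposition, with $B_jg=\rho^{q_0+1-j}g_{q_0+1}$. Hence (5) holds if
$$
\rho(1-\alpha)\theta^{-1/2}\|\beta_{0,q_0+1}\|<\alpha(1-\rho).
$$
For any $\rho<1$, this is true when $\alpha$ is close to one or the coefficient is suitably scaled.

**The thresholds.** Let the simple space be spanned by the first $M_0$ eigenfunctions. Suppose that $|\langle\beta_{0j},e_{jk}\rangle|\asymp k^{-s}$ for $j\in\mathcal S_1$, where $s>1/2$. Splitting the sum defining $b(\lambda)$ at $k=\lambda^{-1/(2r)}$ gives two cases.

If $s>r$, then $b_n=o(N_n)$, and MoFI-fix is consistent for every $p$ allowed by Condition 1. If $s\le r$, then $a=1-(2s-1)/(2r)$, and
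$$
\Pr(\mathcal E)\to1\quad\Longleftrightarrow\quad p\gg n^{\frac12-\frac{2s-1}{4r}} .
$$
Theorem 3 applies whenever $s<r$.

### B. Technical Proofs

We abbreviate "with probability tending to one" as whp. Fix $\eta\in(0,1/4)$ so small that
$$
(1-\eta)(1-2\eta)\sqrt{V/(V-1)}>1. \tag{7}
$$
The constants $c,C>0$ never depend on $n$, $p$ or a penalty level.

Let $T_n$ be the empirical version of $T$. Write
$$
\|u\|_T^2=\langle u,Tu\rangle,\quad\|u\|_Q^2=\langle u,Qu\rangle,\quad\|u\|_n^2=\langle u,T_nu\rangle,
$$
$$
\|u\|_1=\sum_j\|u_j\|,\qquad\|u\|_{*\lambda}^2=\langle u,(Q+\lambda)^{-1}u\rangle .
$$
The first two norms are equivalent by Condition 2, and $b(\lambda)=\|\beta_0\|_{*\lambda}^2$. Vectors defined on some blocks are extended by zero. For any fit, $\Delta$ denotes the fit minus $\beta_0$, so $\|\Delta\|_T^2$ is its excess prediction risk.

Put $\ell=\{\log(np)/n\}^{1/2}$. Uniformly over $\lambda\in I_n$, we have $\ell/\lambda\le n^{o(1)}$ and $\ell^2/\lambda\to0$. Conditioning on the errors shows that
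$$
\xi:=n^{-1}\sum_i\varepsilon_iX_i=\widehat\sigma n^{-1/2}x,\qquad\widehat\sigma^2=n^{-1}\sum_i\varepsilon_i^2,
$$
where $x$ has the law of $X$. The optimality condition for Step-One is
$$
\xi-T_n\Delta=\lambda w,\qquad w_j\in\partial P_{nj}(\widehat\beta_j). \tag{8}
$$
Lemmas 1–4 also hold for each training sample, with $n'$ as the sample size.

#### B.1. The design and the noise

**Lemma 1.** *Whp, $\max_j\|T_{nj}-T_j\|\le C\ell$ and*
$$
\big|\|u\|_n-\|u\|_T\big|\le\tfrac12\|u\|_T+C\ell\|u\|_1\quad\text{for all }u .
$$

*Proof.* We use the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin (2017). For a bounded set $F$, with probability at least $1-2e^{-z^2}$,
$$
\sup_{u\in F}\big|\|u\|_n-\|u\|_T\big|\le Cn^{-1/2}\Big(\mathbb E\sup_{u\in F}|\langle X,u\rangle|+z\sup_{u\in F}\|u\|_T\Big).
$$
The finite-dimensional statement extends to our setting by separability. Take $z=2\sqrt{\log(np)}$.

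The unit balls of the $\mathbb H_j$ and a union bound give the first claim. For the second, take $F=\{u:\|u\|_T+\ell\|u\|_1/\delta\le1\}$. Since $\mathbb E\max_j\|X_j\|\le C\sqrt n\,\ell$, the right side is at most $C\delta+o(1)$. This is below $1/2$ for a small fixed $\delta$, and homogeneity completes the proof. ∎

For $t>0$ and $y\in\mathbb H_j$, define
$$
h_t(y)=\sup\{\langle y,u\rangle-t\|\Psi_ju\|:u\in\mathbb H_j,\ \|u\|_T\le1\}.
$$
Put $H_t(x)=\sum_{j\notin\mathcal S}h_t(x_j)^2$. Let $\psi(t)=\mathbb E\,h_t(X_\circ)^2$, where $X_\circ\sim N(0,T_\circ)$. By homogeneity and the Cauchy–Schwarz inequality,
$$
|\langle x,u_{\mathcal S^c}\rangle|\le t\sum_{j\notin\mathcal S}\|\Psi_ju_j\|+H_t(x)^{1/2}\|u\|_Q . \tag{9}
$$
Let $(\tau_\circ,e_\circ)$ be a leading eigenpair of $T_\circ$. Put $\Psi_\circ=(T_\circ+\theta)^{1/2}$ and $\omega=\tau_\circ/(\tau_\circ+\theta)$.

**Lemma 2.** *(a) We have $\psi(t)\le C(1+t^{-C})$ and $\limsup_{t\to\infty}t^{-2}\log\psi(t)\le-1/(2\omega)$.*

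*(b) For $t=1/\log^2n$, whp $\max_{j\le p}h_t(x_j)\le n^{o(1)}$.*

*(c) For deterministic $t>0$ and $\mu\in I_n$, whp*
$$
H_t(x)\le2p\psi(t)+C\log n,\qquad\|x_{\mathcal S}\|_{*\mu}^2\le C(\mu^{-1/(2r)}+\log n).
$$

*Proof.* Write $x_j=\sum_k\tau_{jk}^{1/2}z_{jk}e_{jk}$. Put $\kappa=(2r-1)/4$ and $M_j=\sup_kk^{-\kappa}|z_{jk}|$. A union bound shows that $M_j$ has sub-Gaussian tails.

The part of $x_j$ beyond index $k$ has norm at most $CM_jk^{-\kappa}$. Choose the first $k$ for which this bound is at most $t\sqrt\theta$. The inner product of that part with $u$ is then at most $t\|\Psi_ju\|$. The first $k$ terms contribute at most $M_jk^{\kappa+1/2}\|u\|_T$. Thus
$$
h_t(x_j)\le C(1+M_j)^C(1+t^{-C}).
$$
This proves (b) and the first part of (a).

For $t\ge1$, we have $h_t(X_\circ)\le h_1(X_\circ)\mathbf 1\{\|\Psi_\circ^{-1}X_\circ\|>t\}$. The covariance of $\Psi_\circ^{-1}X_\circ$ has norm $\omega$. By Gaussian concentration, the event has probability at most $\exp\{-(t-C)^2/(2\omega)\}$ for large $t$. Since $h_1(X_\circ)$ has all moments, Hölder's inequality completes (a).

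For (c), note that
$$
H_t(x)^{1/2}=\sup\Big\{\langle x,u\rangle-t\sum_j\|\Psi_ju_j\|:u_{\mathcal S}=0,\ \|u\|_Q\le1\Big\}.
$$
Both this and $\|x_{\mathcal S}\|_{*\mu}$ are suprema of Gaussian variables with variances at most $C_0$. Their second moments are at most $p\psi(t)$ and $\sum_{j\in\mathcal S}\sum_k\tau_{jk}/(\tau_{jk}+\mu)\le C\mu^{-1/(2r)}$, respectively. Gaussian concentration gives (c). ∎

#### B.2. Upper bounds along the path

**Lemma 3.** *Let $\mu\in I_n$ be deterministic, and put*
$$
t=(1-\eta)\alpha\mu\sqrt n/\sigma,\qquad\nu=\{\mu^{-1/(2r)}+p\psi(t)+\log n\}/n .
$$
*Suppose that $\nu\le n^{-1/4}$. Whp, the following hold for all $\lambda\in[\mu,1]$.*

*(a) The Step-One fit satisfies*
$$
\|\Delta\|_T^2+\lambda\|\Delta_{\mathcal S}\|^2+\lambda^2|\widehat{\mathcal S}\setminus\mathcal S|\le C\{\lambda^2b(\lambda)+\nu\}.
$$

*(b) Let $A\supset\mathcal S$ be any set with $|A|\le n^{3/4}$. Every minimizer of (3), with or without the constraints $\Pi_j\beta_j=0$ for $j\in\mathcal S_0$, satisfies*
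$$
\|\Delta\|_T^2+\lambda\|\Delta_{\mathcal S}\|^2+\lambda\|\Delta_{\mathcal S^c}\|_1\le C\{\lambda^2\|g\|_{*\lambda}^2+\lambda^2|A|+\nu\}.
$$

*Proof.* We treat both parts together, writing $R$ for the expression in braces. In (a), read $\Pi_j=I$ and $g_j=\nabla P_j(\beta_{0j})$ for $j\in\mathcal S$. This gradient is a linear combination of $\beta_{0j}$ and $T_j\beta_{0j}$, so $\|g\|_{*\lambda}^2\le Cb(\lambda)$.

In either part, the empirical gradient $g_n$ satisfies $\|g_n-g\|\le C\ell$ by Lemma 1. Hence $\lambda\|g_n\|_{*\lambda}\le C\sqrt R$. Since $b(\lambda)$ and $\|g\|_{*\lambda}^2$ are at most $C/\lambda$, the bounds on $\nu$ and $|A|$ give
$$
\ell\sqrt R/\lambda\to0\quad\text{uniformly.} \tag{10}
$$

Comparing the objective with its value at $\beta_0$ yields
$$
\tfrac12\|\Delta\|_n^2+\tfrac{1-\alpha}2\lambda\|\Pi\Delta_{\mathcal S}\|^2+\alpha\lambda\sum_{j\notin\mathcal S}\|\Psi_{nj}\Pi_j\Delta_j\|\le\langle\xi-\lambda g_n,\Delta\rangle. \tag{11}
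$$
By (9) and Lemma 2(c), every $u$ satisfies
$$
\langle\xi,u\rangle\le(1-\eta/2)\alpha\lambda\sum_{j\notin\mathcal S}\|\Psi_ju_j\|+C\sqrt\nu\big(\|u\|_Q+\sqrt\lambda\|u_{\mathcal S}\|\big). \tag{12}
$$

The range of $T_j^{1/2}$ is dense. Approximating an orthonormal basis of $\mathbb H_{0j}$ from this range shows that, for each $\delta>0$,
$$
\|(I-\Pi_j)u\|\le\delta\|u\|+C_\delta\|u\|_T,\qquad u\in\mathbb H_j .
$$
Taking $\delta$ small and using Lemma 1, we obtain
$$
\|u\|\le2\|\Pi_ju\|+C\|u\|_T,\qquad\|\Psi_{nj}\Pi_ju\|\ge(1-\eta/4)\|\Psi_ju\|-C\|u\|_T . \tag{13}
$$
In (a), the terms $C\|u\|_T$ can be dropped. In (b), their total contribution to (11) is at most $C\lambda|A|^{1/2}\|\Delta\|_Q$.

Define
$$
D=\|\Delta\|_n^2+\lambda\|\Pi\Delta_{\mathcal S}\|^2+\lambda\|\Delta_{\mathcal S^c}\|_1,\qquad G=\|\Delta\|_Q+\sqrt\lambda\|\Delta_{\mathcal S}\| .
$$
Inequalities (11)–(13) give $D\le C\sqrt R\,G$. Lemma 1 and the first inequality in (13) give $G\le C\sqrt D+C\ell D/\lambda$. By (10), it follows that $D\le CR$ and $G\le C\sqrt R$.

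It remains to bound $m=|\widehat{\mathcal S}\setminus\mathcal S|$ in (a). We follow the usual lasso argument (Bickel, Ritov and Tsybakov, 2009). Put $u_j=\widehat\beta_j/\|\widehat\beta_j\|$ on $\widehat{\mathcal S}\setminus\mathcal S$, so that $\langle w_j,u_j\rangle\ge\alpha\|\Psi_{nj}u_j\|$. Pairing (8) with $u$ and using (12) and Lemma 1 gives
$$
c\lambda m\le C\sqrt{\nu m}+\|u\|_n\|\Delta\|_n\le C(\sqrt m+\ell m)\sqrt R .
$$
By (10), $\lambda^2m\le CR$. ∎

#### B.3. Lower bounds along the path

Call a Step-One fit *sparse* if $\lambda\in I_n$ and it has at most $n^{1-\epsilon_0}$ nonzero blocks. Let $\overline\Phi$ be the standard normal tail function.

**Lemma 4.** *Each statement below holds whp, simultaneously for all sparse fits.*

*(a) We have $\|\Delta\|_n+\lambda\le C(\|\Delta\|_T+\ell)$.*

*(b) Let deterministic $\mu\in I_n$ and integers $m\to\infty$ satisfy $m\le n^{3/4}$ and*
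$$
(p-q)\,\overline\Phi\Big(\frac{(1+\eta)\alpha\mu\sqrt n}{\sigma\sqrt\omega}\Big)\ge2m .
$$
*Then $\|\Delta\|_T\ge c\mu\sqrt m-C\ell$ whenever $\lambda\le\mu$.*

*(c) If $b_n=o(N_n)$ and $K>0$ is fixed, then $\|\Delta\|_T^2\ge c_KN_n/n$ whenever $\lambda\le Kn^{-1/2}$.*

*(d) If the roughness exponent is $a\in(0,1)$ and $K>0$ is fixed, then $\|\Delta\|_T^2\ge cK^{2-a}n^{a/2-1}$ whenever $\lambda\ge Kn^{-1/2}$. Here $c$ does not depend on $K$.*

*Proof of (a).* Comparison with $\beta_0$ gives $\alpha\sqrt\theta\,\lambda\|\Delta\|_1\le\langle\xi,\Delta\rangle+C\lambda$. The vector $\Delta$ has at most $n^{1-\epsilon_0}+q$ nonzero blocks. Applying Lemma 2(b) on these blocks gives
$$
\langle\xi,\Delta\rangle\le o(\lambda)\|\Delta\|_1+n^{-\epsilon_0/2+o(1)}\|\Delta\|_T .
$$
Therefore $\ell\|\Delta\|_1\le C\ell+o(1)\|\Delta\|_T$, and Lemma 1 bounds $\|\Delta\|_n$.

To bound $\lambda$, fix $j\in\mathcal S$. If $\widehat\beta_j=0$, then $\|\Delta\|_T\ge c\ge c\lambda$. Otherwise $\|w_j\|\ge\alpha\sqrt\theta$, and (8) gives $c\lambda\le\|\xi_j\|+C\|\Delta\|_n$. Since $\|\xi_j\|\le C\ell$ whp, (a) follows.

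*Proof of (b).* We count the null predictors satisfying
$$
\langle x_j,e_\circ\rangle>(1+\eta)\alpha\mu\sqrt n\,\|\Psi_\circ e_\circ\|/\sigma .
$$
The count has mean at least $2m$. The correlation matrix $\mathbf R$ of these scores has norm at most $C_0$. By Schur's inequality, so does every entrywise power of $\mathbf R$. The Hermite expansion of the indicator then shows that the variance of the count is at most $C_0$ times its mean. Hence the count is at least $m$ whp.

Let $u$ equal $e_\circ$ on $m$ such blocks and zero elsewhere. Lemma 1 gives $\|u\|_n\le C\sqrt m$. On these blocks,
$$
\langle w_j,e_\circ\rangle\le\alpha\|\Psi_{nj}e_\circ\|+|\langle\Delta_j,e_\circ\rangle|,
$$
and the last terms sum to at most $C\sqrt m\|\Delta\|_Q$. Pairing (8) with $u$ and using $\lambda\le\mu$, we obtain
$$
c\mu m\le C\sqrt m\,(\|\Delta\|_n+\|\Delta\|_T).
$$
Now apply (a).

*Proof of (c) and (d).* Both claims are immediate if $\|\Delta\|_T$ exceeds a small constant. Otherwise, Condition 2 gives $\|\widehat\beta_j\|\ge c$ for all $j\in\mathcal S$, and
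$$
w_j=\widehat c_j\widehat\beta_j+\frac{\alpha T_{nj}\widehat\beta_j}{\|\Psi_{nj}\widehat\beta_j\|},\qquad\widehat c_j=1-\alpha+\frac{\alpha\theta}{\|\Psi_{nj}\widehat\beta_j\|}\in[1-\alpha,C].
$$
For $\mu\in I_n$, take $u\in\mathrm{span}\{e_{jk}:\tau_{jk}\ge\mu\}$ with $\|u\|_T=1$. Then $\|u\|\le\mu^{-1/2}$, $\|u\|_n\le C$ and $|\langle\Delta_j,u\rangle|\le\|\Delta_j\|_T/\mu$. Also $\|\widehat\beta_j\|_n\le\|\Psi_{nj}\widehat\beta_j\|$. Pairing (8) with $u$ and using the bound on $\|\Delta\|_n$ in (a) gives
$$
\big|\langle\xi_j,u\rangle-\lambda\widehat c_j\langle\beta_{0j},u\rangle\big|\le C(1+\lambda/\mu)\|\Delta\|_T+C(\ell+\lambda). \tag{14}
$$

For (c), take $\mu=n^{-1/2}$ and choose $u$ to maximize $\langle\xi_j,u\rangle$. The squared maximum is $\widehat\sigma^2/n$ times a chi-squared variable whose degrees of freedom are of order $N_n$. On the other hand, $\lambda|\langle\beta_{0j},u\rangle|\le K(2b_n/n)^{1/2}$. This quantity and $\ell+\lambda$ are $o\{(N_n/n)^{1/2}\}$, so (14) proves (c).

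For (d), take $\mu=Kn^{-1/2}$. The squared coefficients with $\tau_{jk}<\mu$ sum to at most $2\mu b(\mu)$. Since $a<1$, a sufficiently large constant $M$ gives
$$
\sum_{j\in\mathcal S}\ \sum_{k:\tau_{jk}\ge\mu}\frac{\langle\beta_{0j},e_{jk}\rangle^2}{\tau_{jk}}\ge b(M\mu)-\frac{2b(\mu)}M\ge c\mu^{-a}. \tag{15}
$$
Hence there are deterministic $j$ and $u$ as above with $\langle\beta_{0j},u\rangle\ge c\mu^{-a/2}$. For this choice, $|\langle\xi_j,u\rangle|\le C\ell$ whp. Since $\ell+\lambda=o(\lambda\mu^{-a/2})$ uniformly over $\lambda\ge\mu$, inequality (14) gives $\|\Delta\|_T\ge c\mu^{1-a/2}$. ∎

#### B.4. Cross-validation and the Step-Two scores

Let $\overline R(\lambda)$ be the average of $\|\Delta\|_T^2$ over the $V$ training fits.

**Lemma 5.** *Whp, $\overline R(\widehat\lambda)\le3\overline R(\lambda)+C\log n/n$ for every admissible $\lambda$.*

*Proof.* Condition on one training sample and put $R=\|\Delta\|_T^2$. On its validation fold, the variables $\delta_i=\langle X_i,\Delta\rangle$ are iid $N(0,R)$ and independent of the errors. With probability $1-o(1/n)$, the average of $\delta_i^2$ is within $R/4$ of $R$, and the average of $2\varepsilon_i\delta_i$ has absolute value at most
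$$
C(R\log n/n)^{1/2}\le R/4+C\log n/n .
$$
A union bound over folds and grid points shows that the cross-validation criterion satisfies
$$
|\mathrm{CV}(\lambda)-\widehat\sigma^2-\overline R(\lambda)|\le\overline R(\lambda)/2+C\log n/n
$$
for all $\lambda\in\Lambda_n$. The claim follows. ∎

We next use the primal–dual witness construction of Wainwright (2009). Let $\check\beta$ be any minimizer of (3) on $A=\widehat{\mathcal S}$ under the constraints $\Pi_j\beta_j=0$ for $j\in\mathcal S_0$. Put $\check\Delta=\check\beta-\beta_0$. For $j\in\mathcal S_0$, define
$$
\varrho_j=\Pi_j(\xi-T_n\check\Delta)_j,\qquad\zeta_j=n^{-1}\sum_i\varepsilon_iW_{ij}.
$$
Suppose that $\mathcal S\subset\widehat{\mathcal S}$. By the optimality conditions, Step-Two labels all of $\mathcal S_0$ as simple if and only if
$$
\|(\Psi_{nj}^{(1)})^{-1}\varrho_j\|\le\alpha\lambda\quad\text{for all }j\in\mathcal S_0. \tag{16}
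$$
In that case, $\check\beta$ also solves the unconstrained problem.

**Lemma 6.** *In the setting of Lemma 3, suppose also that $\nu=o(\mu)$, and let $\overline\mu\to0$. Whp, for all $\lambda\in[\mu,\overline\mu]$, we have $\mathcal S\subset\widehat{\mathcal S}$ and $\Pi_j\check\beta_j\ne0$ for $j\in\mathcal S_1$. Uniformly over this range,*
$$
\varrho_j=\lambda B_jg+\zeta_j+o_p(\lambda+n^{-1/2}),\qquad j\in\mathcal S_0 .
$$

*Proof.* Both $\lambda b(\lambda)$ and $\lambda\|g\|_{*\lambda}^2$ tend to zero with $\lambda$. Lemma 3(a) therefore gives $\mathcal S\subset\widehat{\mathcal S}$ and $\lambda|\widehat{\mathcal S}|=o(1)$. In particular, $|\widehat{\mathcal S}|\le n^{3/4}$. Lemma 3(b) then yields, uniformly and whp,
$$
\|\check\Delta\|_1=o(1),\qquad\|\check\Delta\|_T^2=o(\lambda). \tag{17}
$$
This proves that $\Pi_j\check\beta_j\neq0$ on $\mathcal S_1$.

The residuals of $\check\beta$ are empirically orthogonal to $Z$, which is unpenalized. Their empirical inner product with $(\Pi_kX_k)_{k\in\mathcal S_1}$ equals $\lambda\{g+o(1)\}$, by the optimality conditions, (17) and Lemma 1. Condition 3 now gives
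$$
\varrho_j=\lambda B_jg+\zeta_j-n^{-1}\sum_iW_{ij}\langle X_i,\check\Delta\rangle+o(\lambda).
$$

The selected set depends on the $W_{ij}$. We therefore bound the remaining sum uniformly over the space $\mathbb F=\{u:\Pi_ku_k=0\text{ for }k\in\mathcal S_0\}$, which contains $\check\Delta$.

Let $(\gamma_l,o_l)$ be the eigenpairs of the matrix $(n^{-1}\langle W_{ij},W_{i'j}\rangle)_{i,i'}$, so that $\sum_l\gamma_l=O_p(1)$. Let $x^{(l)}$ be the projection of $\sum_io_{li}X_i$ onto $\mathbb F$. For $u\in\mathbb F$,
$$
\Big\|n^{-1}\sum_iW_{ij}\langle X_i,u\rangle\Big\|^2=n^{-1}\sum_l\gamma_l\langle x^{(l)},u\rangle^2 .
$$
By Condition 3, given $(W_{ij})_i$, each $x^{(l)}$ has the law of the projection of $X$ onto $\mathbb F$. Markov's inequality gives
$$
\sum_l\gamma_l\|x_{\mathcal S}^{(l)}\|^2=O_p(1),\qquad\sum_l\gamma_lH_t(x^{(l)})=O_p(n\nu).
$$
Applying (9) to each $x^{(l)}$, we obtain, uniformly over $u\in\mathbb F$,
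$$
\Big\|n^{-1}\sum_iW_{ij}\langle X_i,u\rangle\Big\|\le O_p(1)\big\{n^{-1/2}\|u_{\mathcal S}\|+\mu\|u\|_1+\sqrt\nu\,\|u\|_T\big\}.
$$
At $u=\check\Delta$, this is $o_p(\lambda+n^{-1/2})$ by (17). ∎

#### B.5. Proof of Theorem 1

Put $d_n=b_n+N_n$, so that $d_n=o(\sqrt n)$. We first show that $\overline R(\widehat\lambda)\to0$ in probability, and we find a deterministic $\mu$ such that
$$
\sqrt n\,\mu\to\infty,\qquad\widehat\lambda\ge\mu\ \text{ whp},\qquad p\,\psi\{(1-\eta)\alpha\mu\sqrt n/\sigma\}\le d_n . \tag{18}
$$
By passing to subsequences, it suffices to treat two cases.

**Case 1: $p/d_n\to\infty$.** Put
$$
L=\log(p/d_n),\qquad\lambda_*=(\sigma/\alpha)(2\omega L/n')^{1/2}.
$$
Then $L\to\infty$ and $L\le n^{o(1)}$. Choose a grid point $\lambda\in[2\lambda_*,4\lambda_*]$, and apply Lemma 3(a) at this level to the training samples. There $t\ge\frac32\sqrt{2\omega L}$, so Lemma 2(a) gives $p\psi(t)\le pe^{-L}=d_n$ for large $n$. Hence, whp, each training fit selects at most $Cd_n$ predictors and has risk at most $CLd_n/n$. This grid point is therefore admissible, and Lemma 5 gives
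$$
\overline R(\widehat\lambda)\le CLd_n/n\to0\quad\text{whp}. \tag{19}
$$

Next take $\mu=(1-2\eta)\lambda_*$ and $m=\lfloor d_n\min(e^{\eta L},\log n)/4\rfloor$. For a training sample, the argument of $\overline\Phi$ in Lemma 4(b) is at most $(1-\eta)\sqrt{2L}$. For large $n$,
$$
(p-q)\,\overline\Phi\{(1-\eta)\sqrt{2L}\}\ge\tfrac12pe^{-(1-\eta)L}\ge2m .
$$
Moreover, $m\ge N_n$ implies $\mu\sqrt m\gg\ell$. Lemma 4(b) thus gives $\overline R(\lambda)\ge cLm/n$ for every admissible $\lambda\le\mu$, whp. Since $m/d_n\to\infty$, inequality (19) forces $\widehat\lambda>\mu$ whp.

Finally, (7) shows that $(1-\eta)\alpha\mu\sqrt n/\sigma$ equals $\sqrt{2\omega L}$ times a constant greater than one. Lemma 2(a) gives the last part of (18).

**Case 2: $p=O(d_n)$.** Condition (6) now implies $b_n=o(N_n)$ and $p=O(N_n)$. All grid points are admissible for large $n$.

Choose $K_n\to\infty$ with $K_n\le\log n$ and $K_n^2b_n=o(N_n)$. At a grid point $\lambda$ of order $K_nn^{-1/2}$, Lemma 3(a) gives, whp,
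$$
n\overline R(\lambda)\le C\{K_n^2b_n+K_n^{-1/(2r)}N_n+p\psi(cK_n)+\log n\}=o(N_n).
$$
By Lemma 5, $\overline R(\widehat\lambda)=o_p(N_n/n)$. Lemma 4(c) then shows that $\sqrt n\,\widehat\lambda\to\infty$ in probability. So the first two parts of (18) hold for some $\mu$, and the third follows from $\psi(t)\to0$ as $t\to\infty$.

**Conclusion.** Lemma 4(a) and $\overline R(\widehat\lambda)\to0$ give $\widehat\lambda\le\overline\mu$ whp for some deterministic $\overline\mu\to0$. By (18), the full-sample quantity $\nu$ satisfies $\nu\le Cd_n/n=o(\mu)$. Lemma 6 therefore applies at $\widehat\lambda$.

Since $\|\zeta_j\|=O_p(n^{-1/2})$, we obtain $\varrho_j/\widehat\lambda\to B_jg$ in probability. The strict inequality (5) and Lemma 1 imply (16) whp, so $\Pr(\mathcal E)\to1$. Lemma 3(a) also gives, whp,
$$
|\widehat{\mathcal S}\setminus\mathcal S|\le C\{b(\widehat\lambda)+\nu/\widehat\lambda^2\}\le Cd_n. \qquad ∎
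$$

#### B.6. Proof of Theorem 2

Sufficiency in (i) follows from Theorem 1. For necessity, pass to a subsequence along which $p+N_n=O(n^{a/2})$. In (ii), this bound holds along the whole sequence. In both cases, all grid points are eventually admissible.

Fix $\delta\in(0,1]$ and choose a grid point $\lambda\in[\delta n^{-1/2},2\delta n^{-1/2}]$. By Lemma 3(a), whp,
$$
n\overline R(\lambda)\le C\delta^{2-a}n^{a/2}+C_\delta(p+N_n). \tag{20}
$$
Compare this with Lemma 4(d), using Lemma 5. Taking $\delta=1$ shows that
$$
\widehat\lambda<Kn^{-1/2}\quad\text{whp} \tag{21}
$$
for some fixed $K$. In (ii), taking $\delta$ small shows that (21) holds for every $K>0$.

Apply Lemma 6 with $\mu=n^{-1/2}/\log n$ and $\overline\mu=Kn^{-1/2}$. Its hypotheses hold because Lemma 2(a) gives $\nu\le n^{a/2-1+o(1)}=o(\mu)$. Fix $j\in\mathcal S_0$. On $\mathcal E$, inequality (16) holds, and hence
$$
\sqrt n\,\|\zeta_j\|\le CK+o_p(1),
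$$
where $C$ does not depend on $K$.

Now $\sqrt n\,\zeta_j$ converges in law to $\sigma W_j$, and this Gaussian element is nonzero. Indeed, for nonzero $u\in\mathbb H_{1j}$, we can write $\langle W_j,u\rangle=\langle X,\beta\rangle$ with $\Pi_j\beta_j=u$. This variable has positive variance by Condition 2. Consequently, along the subsequence,
$$
\limsup\Pr(\mathcal E)\le\Pr(\sigma\|W_j\|\le CK)<1 .
$$
This proves (i). Letting $K\to0$ proves (ii). ∎

#### B.7. Proof of Theorem 3

The procedure uses no null predictor, so we may take $p=q$. We verify the two risk bounds used in B.6 for the Step-Two fits.

Because $\Pi_j$ commutes with $T_j$, we have $\|g\|_{*\lambda}^2\le Cb(\lambda)$. Lemma 3(b) therefore gives (20). Applied at the lower endpoint of $I_n$, it also gives $\|\Delta\|\le C$ for all $\lambda\in I_n$, whp. Lemma 1 then yields $\|\Delta\|_n\le C(\|\Delta\|_T+\ell)$.

Choose eigenbases adapted to $\mathbb H_{0j}\oplus\mathbb H_{1j}$. Deleting the eigenfunctions in the simple spaces changes the left side of (15) by $O(1)$. The test vector $u$ can therefore be taken in $\mathbb H_{1j}$ for some $j\in\mathcal S_1$. Commutation also gives $\|\Pi_j\Delta_j\|_T\le\|\Delta_j\|_T$, so $\|\Pi_j\widehat\beta_j\|\ge c$ when $\|\Delta\|_T$ is small. Pairing the optimality condition
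$$
\Pi_j(\xi-T_n\Delta)_j=\lambda\Pi_j\nabla P_{nj}(\Pi_j\widehat\beta_j)
$$
with $u$ gives (14), by the same calculation with $\Pi_j\widehat\beta_j$ in place of $\widehat\beta_j$. The bound of Lemma 4(d) follows.

The proof of Lemma 5 applies to any family of fits indexed by $\Lambda_n$. Since $a>1/(2r)$ implies $q+N_n=o(n^{a/2})$, the selected penalty satisfies (21) for every $K>0$.

This remains true under a data-dependent upper limit on the search. If the limit is below $Kn^{-1/2}$, then (21) is automatic. Otherwise the comparison point in (20) is available once $2\delta\le K$.

Finally, Lemma 6 with $p=q$ has $A=\mathcal S$ whp. The last two paragraphs of B.6 therefore give $\Pr(\mathcal E)\to0$. ∎
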